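\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The decay rate of linear systems under Desch--Schappacher
perturbations as a function of the gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
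We determine how the growth bound $\omega(\rho)$ of the system
$\dot x=Ax-\rho Bx$ can depend on the gain $\rho\in\C$, when $A$ generates a
contraction semigroup on a complex Hilbert space and $B$ is a $p$-admissible
Desch--Schappacher operator, $1\le p<\infty$. Given a function $u$ on $\C$, let
$m(R)$ be the supremum of $u^+$ over $|\rho|\le R$. Then $u$ is the growth bound
of such a system if and only if it is subharmonic, $m(R)=O(R)$ as $R\to0$, and
either $p\le2$ and $m(R)=O(R^p)$ as $R\to\infty$, or $p>2$ and
$\int_1^\infty (m(R)/R^p)^{2/(p-2)}\,dR/R<\infty$. For free dynamics that are
not exponentially stable, we deduce exactly which nondecreasing decay rates can
be guaranteed at large real gains, and at small real gains of both signs.
\end{abstract}

\noindent{\bf Keywords}: Exponential stabilization, decay rate,
Desch--Schappacher operator, admissibility, subharmonic function, spectral
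radius.

\section{Introduction}

We are concerned with the family of systems
\begin{equation}\label{S}
\begin{cases}
\dot x(t)=Ax(t)-\rho Bx(t),\quad t>0,\\
x(0)=x_0,
\end{cases}
\end{equation}
on a complex Hilbert space $X\neq\{0\}$. The operator $A$ generates a
contraction semigroup $S(t)$, and $B$ maps $X$ into the extrapolation space
$X_{-1}$. Such systems arise when a bilinear control is held at a constant
value. If $B$ is $p$-admissible for some $1\le p<\infty$, then \eqref{S}
defines a semigroup $T_\rho(t)$ for every real or complex gain $\rho$. Its
growth bound
\[
\omega(\rho)=\lim_{t\to\infty}\frac1t\log\|T_\rho(t)\|\in[-\infty,\infty)
\]
is negative exactly when \eqref{S} is exponentially stable, and $-\omega(\rho)$
is then the decay rate.

The aim of this paper is to find all the functions $\omega$ that occur, and to
see what they retain of the exponent $p$. Earlier work gives conditions under
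which $\omega(\rho)<0$ for small $\rho>0$. Liu, Liu and Rao \cite{LLR} treated
skew-adjoint $A$ and bounded $B$. Miyadera--Voigt operators were considered in
\cite{Ouz}, and Weiss--Staffans operators on Banach spaces in \cite{AEO}. The
present setting is that of El Alaoui and Ouzahra \cite{EO}. Their hypotheses
are observation inequalities of the type
\begin{equation}\label{obs}
\int_0^T\re\langle BS(t)x,S(t)x\rangle\,dt\ge\delta\|S(T)x\|^2 ,
\end{equation}
and their lower bound for the decay rate is of order $\rho$ as $\rho\to0$,
whatever $p$ is. Recently, Chorfi and Ouzahra \cite{CO} proved that for
nonnegative self-adjoint Miyadera--Voigt damping, stability does not depend on
$\rho>0$. They also obtained sharp lower bounds for the rate, of order $\rho$
at small gains and $1/\rho$ at large gains. None of these works describes the
function $\omega$ itself.

We show that $\omega$ is subject to three constraints and to no others
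(Theorems \ref{nec} and \ref{suf}). It is subharmonic, it grows at most
linearly at the origin, and it obeys a growth condition at infinity whose form
changes at $p=2$. Subharmonicity follows from Vesentini's theorem on the
spectral radius \cite{Ves}, so the main point is the converse. The closest
result we know is that of S{\l}odkowski \cite{Slo}, by which every analytic
multifunction is locally the spectrum of a holomorphic operator function. It
provides a local converse to Vesentini's theorem, with an unspecified
holomorphic dependence on the parameter. Here the realization has to be global,
the generator has to be affine in $\rho$, the free semigroup has to be
contractive, and $B$ has to be admissible with the prescribed exponent. The
delicate case is $\omega(0)=0$, which is the case of interest for
stabilization, because the construction may then lose no constant factor at
$\rho=0$.

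Several ingredients are borrowed. We approximate subharmonic functions by
Bergman kernels as in Demailly \cite{Dem}, and we use extension from the
diagonal as in the subadditivity theorem of \cite{DEL}. Nilpotent weighted
shifts organized by dyadic blocks go back to Kakutani's example of a
discontinuity of the spectral radius (see \cite{Hal}). Summability conditions
like ours for $p>2$ appear in the admissibility criteria of \cite{JPP} for
diagonal systems.

Section II contains the characterization and its proof. In Section III we apply
it to real gains.

\section{The growth bound as a function of the gain}

We first fix the setting and recall three results from complex analysis. We
then prove the necessity of our conditions. The converse is obtained in two
stages: we realize a subharmonic function as the logarithm of a spectral
radius, and then we turn this realization into a transport equation.

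\subsection{Preliminary results}

Let $X_{-1}$ be the completion of $X$ for the norm $\|(I-A)^{-1}x\|$, and let
$S_{-1}(t)$ and $A_{-1}$ be the extensions of $S(t)$ and $A$. For
$B\in\cL(X,X_{-1})$ put
\[
\Phi_tf=\int_0^tS_{-1}(t-s)Bf(s)\,ds .
\]
We call $(A,B)$ a \emph{$p$-admissible pair} if $S(t)$ is contractive and
$\Phi_1f\in X$ for all $f\in L^p(0,1;X)$. The choice of the time $1$ is
immaterial. There is then a constant $M$ with
$\|\Phi_tf\|\le M\|f\|_{L^p(0,t;X)}$ for $t\le1$, and $t\mapsto\Phi_tf$ is
continuous. By the Desch--Schappacher theorem \cite[Section III.3]{EN}, for
every $\rho\in\C$ the part of $A_{-1}-\rho B$ in $X$ generates a
$C_0$-semigroup $T_\rho(t)$, and $T_\rho(\cdot)x_0$ is the only continuous
solution of
\begin{equation}\label{vcf}
x(t)=S(t)x_0-\rho\,\Phi_tx(\cdot).
\end{equation}
Writing $\spr$ for the spectral radius, we have
$\omega(\rho)=t^{-1}\log\spr T_\rho(t)$ for all $t>0$.

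The constant $-\infty$ counts as subharmonic, and we refer to \cite{Ran} for
standard potential theory. For a subharmonic function $u$ on $\C$ let
$m_u(R)=\max(0,\sup_{|\rho|\le R}u(\rho))$. We say that a nondecreasing
function $m:[1,\infty)\to[0,\infty)$ satisfies $(G_p)$ if
\begin{equation}\tag{$G_p$}
\begin{cases}
m(R)=O(R^p)\ \text{ as }R\to\infty, & \text{when }1\le p\le2,\\[1mm]
\displaystyle\int_1^\infty\Big(\frac{m(R)}{R^p}\Big)^{\frac2{p-2}}\frac{dR}R
<\infty, &\text{when }p>2.
\end{cases}
\end{equation}
We denote by $\cS_p$ the set of subharmonic functions $u$ on $\C$ such that
$m_u(R)=O(R)$ as $R\to0$ and $m_u$ satisfies $(G_p)$. Let $q$ be the exponent
conjugate to $p$. Put $\gamma=\infty$ if $p\le2$ and $\gamma=2p/(p-2)$ if
$p>2$. Then $(G_p)$ means that $(2^{-n}m(2^n)^{1/p})_{n\ge0}\in\ell^\gamma$.

\begin{lemma}\label{dyad}
The function $m$ satisfies $(G_p)$ if and only if there is a nondecreasing
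sequence $R_j\ge1$, defined for large $j$, such that $m(R_j)\le2^j$ and
$(2^{j/p}/R_j)\in\ell^\gamma$.
\end{lemma}

\begin{proof}
Suppose that $(R_j)$ is given. For large $n$, let $j$ be the least index with
$R_j\ge2^n$. Then $2^{-n}m(2^n)^{1/p}\le2^{j/p}2^{-n}$ and $2^n>R_{j-1}$. Hence
the terms belonging to a given $j$ have $\ell^\gamma$ norm at most
$C2^{j/p}/R_{j-1}$, and $(G_p)$ follows.

Conversely, after adding $R^{1/2}$ to $m$ we may suppose that $m\to\infty$. Put
$R_j=2^n$, where $n$ is the largest integer with $m(2^n)\le2^j$. Since
$2^j<m(2^{n+1})$, the terms $2^{j/p}/R_j$ belonging to a given $n$ have
$\ell^\gamma$ norm at most $C2^{-n}m(2^{n+1})^{1/p}$.
\end{proof}

The following results will be used. Integrals are taken with respect to
Lebesgue measure.
\begin{itemize}
\item[(V)] \cite{Ves} If $W$ is a holomorphic operator function, then
$\log\spr W$ is subharmonic.
\item[(H)] \cite[Theorem 4.4.2]{Hor} If $\varphi$ is subharmonic on $\C$,
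$g\in C_c^\infty(\C)$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial
h=g$ has a solution with
$\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.
\item[(OT)] \cite{OT} Let $d\in\{1,2\}$ and let $\varphi$ be plurisubharmonic
on $\C^d$. Every holomorphic function $f$ on $\{z_1=0\}$ with
$\int_{z_1=0}|f|^2e^{-\varphi}<\infty$ has an entire extension $\Psi$ such that
\[
\int_{\C^d}|\Psi|^2e^{-\varphi}(1+|z_1|^2)^{-2}\le
C\int_{z_1=0}|f|^2e^{-\varphi},
\]
where $C$ is an absolute constant. For $d=1$ the last integral is the value at
$0$.
\end{itemize}
In (H) and (OT) we always take the solution of least weighted norm, which
depends linearly on the data.

Let $b(\rho)=|\rho|$ for $|\rho|\le1$ and $b(\rho)=1+\log|\rho|$ for
$|\rho|\ge1$. This function is subharmonic and $1$-Lipschitz, and
$\log(1+|\rho|)\le b(\rho)\le|\rho|$. For a subharmonic
$\varphi\not\equiv-\infty$, let $\cA(\varphi)$ be the Hilbert space of entire
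functions with $\int|f|^2e^{-2\varphi}<\infty$. The evaluation functional
$e_\rho$ is an entire function of $\rho$, and the mean value inequality gives
\begin{equation}\label{up}
\|e_\rho\|\le\pi^{-1/2}\delta^{-1}\exp\sup_{|z-\rho|\le\delta}\varphi(z)
\qquad(\delta>0).
\end{equation}
Since $(1+|z-\rho|^2)^2\le e^{4b(z)+4b(\rho)}$, (OT) has two consequences.
Extension from a point gives
\begin{equation}\label{low}
\|e_\rho\|\ge c\,e^{\varphi(\rho)-2b(\rho)}\qquad\text{on }\cA(\varphi+2b).
\end{equation}
Extension from the diagonal of $\C^2$, with the weight
$2\varphi(z)+2\varphi(z')$, gives a linear operator
\begin{equation}\label{diag}
\mathcal J:\cA(2\varphi)\to\cA(\varphi+2b)\otimes\cA(\varphi+2b),\qquad
(e_\rho\otimes e_\rho)\mathcal J=e_\rho,\qquad\|\mathcal J\|\le C.
\end{equation}
The constants $c,C>0$ are absolute.

\subsection{Necessary conditions}

\begin{theorem}\label{nec}
If $1\le p<\infty$ and $(A,B)$ is a $p$-admissible pair, then
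$\omega\in\cS_p$.
\end{theorem}

\begin{proof}
For $0<h\le1$ let $\kappa(h)=\sup\{\|\Phi_hf\|:\|f\|_\infty\le1\}$. This
function is nondecreasing, and $\kappa(h)\le Mh^{1/p}$. If $|\rho|\kappa(h)<1$,
then \eqref{vcf} is solved in $C([0,h];X)$ by a Neumann series. Thus
$T_\rho(h)$ is holomorphic in $\rho$ on this disc, and
\begin{equation}\label{neu}
h\,\omega(\rho)\le\log\|T_\rho(h)\|\le-\log(1-|\rho|\kappa(h)).
\end{equation}
These discs exhaust $\C$ as $h\to0$, so $\omega$ is subharmonic by (V). Taking
$h=1$ gives $m_\omega(R)=O(R)$ as $R\to0$.

With $R_j=(2\kappa(2^{-j})+4^{-j})^{-1}$, \eqref{neu} gives
$m_\omega(R_j)\le2^j$. By Lemma \ref{dyad}, it remains to show that
$(2^{j/p}\kappa(2^{-j}))\in\ell^\gamma$. This is clear for $p\le2$, so let
$p>2$. Let $\alpha_j$ be the supremum of $\|\Phi_1f\|$ over the functions $f$
supported in $[1-2^{-j},1-2^{-j-1})$ with $\|f\|_\infty\le1$. Choose such a
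function $f_j$ with $\|\Phi_1f_j\|\ge\alpha_j/2$. For a finite sequence
$c_j\ge0$, the function $\sum\pm c_j2^{j/p}f_j$ has $L^p$ norm at most
$\|c\|_{\ell^p}$. Applying $\Phi_1$ and averaging the squared norm over all
signs, we get
\[
\sum_jc_j^2(2^{j/p}\alpha_j)^2\le4M^2\|c\|_{\ell^p}^2 .
\]
By the duality of $\ell^{p/2}$ and $\ell^{p/(p-2)}$, we have
$(2^{j/p}\alpha_j)\in\ell^\gamma$. Finally,
\[
2^{j/p}\kappa(2^{-j})\le\sum_{i\ge j}2^{-(i-j)/p}\,2^{i/p}\alpha_i ,
\]
and Young's inequality completes the proof.
\end{proof}

\subsection{A factorization method}

This subsection is devoted to the following global converse of (V). All the
auxiliary Hilbert spaces are separable.

\begin{theorem}\label{spec}
Let $u$ be subharmonic on $\C$, with $m_u(R)=O(R)$ as $R\to0$. There are
constants $\tau,C>0$, a Hilbert space $H$ and an entire function
$W:\C\to\cL(H)$ such that $\|W(0)\|\le1$ and, for all $\rho\in\C$,
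\[
\log\spr W(\rho)=\tau u(\rho),\qquad
\log\|W(\rho)\|\le C\big(1+|\rho|+m_u(|\rho|+C)\big).
\]
\end{theorem}

The idea is to take a function of size about $e^{2^ju}$ and to split it
repeatedly into two factors, each of about the square root of its size. Formula
\eqref{diag} does this with a constant loss at each step. To avoid any loss at
$\rho=0$, we require the factors to agree near $0$ with functions of the
following kind. A \emph{chain of length at most $\lambda$} is a function
\[
G(\rho)=V_2^*e^{\rho C_m}\cdots e^{\rho C_1}V_1\in\cL(H_1,H_2),\qquad
\sum_i\|C_i\|\le\lambda ,
\]
where $V_1:H_1\to K$ and $V_2:H_2\to K$ are isometries into a Hilbert space $K$
and $C_i\in\cL(K)$. It satisfies $\|G(\rho)\|\le e^{\lambda|\rho|}$. Cutting
one exponential in two, we can write $G$ as a product of two chains of length
at most $\lambda/2$. By enlarging $K$, we see that the row $(G\ \ 0)$ and the
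column $\binom G0$ are also chains of length at most $\lambda$. The zero
function is a chain of length $0$.

\begin{lemma}\label{side}
\emph{(a)} Let $V_1,V_2$ be as above, and let $\cI:H_1\to K'$ and
$\cO:K'\to H_2$ be bounded. On $K\oplus K'$ put
\[
\hat V_ih=(V_ih,0),\qquad D_1(k,k')=(0,\cI V_1^*k),\qquad
D_2(k,k')=(V_2\cO k',0).
\]
Then, for all $\Gamma\in\cL(K)$ and $\Gamma'\in\cL(K')$,
\begin{equation}\label{sc}
\hat V_2^*e^{\rho D_2}(\Gamma\oplus\Gamma')e^{\rho D_1}\hat V_1
=V_2^*\Gamma V_1+\rho^2\cO\Gamma'\cI .
\end{equation}
\emph{(b)} If $G$ is a chain of length at most $\mu>0$ and
$\sum_{k=2}^n(k-2)!\,\mu^{2-k}\|Z_k\|\le1$, then $G+\sum_{k=2}^nZ_k\rho^k$ is a
chain of length at most $\mu+2$.
\end{lemma}

\begin{proof}
Part (a) follows from $e^{\rho D_i}=I+\rho D_i$. For (b), let $\Sigma$ be the
forward shift on $K'=\{(x_0,\dots,x_{n-2}):x_k\in H_1\}$. Put
$\cI h=(h,0,\dots,0)$ and $\cO x=\sum_kk!\,\mu^{-k}Z_{k+2}x_k$. Then
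$\|D_1\|,\|D_2\|\le1$ and
$\rho^2\cO e^{\rho\mu\Sigma}\cI=\sum_kZ_k\rho^k$. Choose $\theta_i\ge\|C_i\|$
with $\sum\theta_i=\mu$, and apply \eqref{sc} with
$\Gamma\oplus\Gamma'=e^{\rho(C_m\oplus\theta_m\Sigma)}\cdots
e^{\rho(C_1\oplus\theta_1\Sigma)}$.
\end{proof}

Next we approximate $u$ from above by functions that are radial near $0$.

\begin{lemma}\label{weights}
Let $u$ be as in Theorem \ref{spec}, with $u(0)=0$. There are a constant $L>0$
and a nonincreasing sequence $(v_j)_{j\ge8}$ of subharmonic functions on $\C$
such that
\[
v_j(\rho)=L|\rho|\ \text{ for }|\rho|\le1/j,\qquad
u(\rho)\le v_j(\rho)\le2L|\rho|+m_u(|\rho|+1),\qquad v_j\to u\ \text{pointwise}.
\]
\end{lemma}

\begin{proof}
Choose $c>0$ with $u\le c|\rho|$ for $|\rho|\le4$, and put $L=42c$. For
$0<r\le1$, let $u_r$ be the Poisson modification of $u$ in the disc
$|\rho|<4r$. In this disc $u_r\le4cr$, and $u_r(0)\ge0$. Harnack's inequality
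therefore gives $u_r-4cr\ge-12cr$ for $|\rho|\le2r$. It follows that
\[
g_r=u_r-4cr+20cr\log(|\rho|/r)
\]
is positive near the circle $|\rho|=2r$ and nonpositive for $|\rho|\le r$. Let
$f_r=\max(g_r,0)$ for $|\rho|\le2r$ and $f_r=g_r$ elsewhere. Then $f_r$ is
subharmonic and vanishes for $|\rho|\le r$. Moreover
$f_r\le20c|\rho|+m_u(|\rho|)$ on $\C$, so that $f_r\le L|\rho|/2$ on the unit
disc. Put
\[
h_r(\rho)=f_r(\rho)+\frac{Lr}8\,b\Big(\frac{8\rho}r\Big).
\]
Then $h_r=L|\rho|$ for $|\rho|\le r/8$. Since $b(z)\le|z|/2$ for $|z|\ge8$, we
have $h_r\le L|\rho|$ on the whole unit disc. Also
$h_r\le2L|\rho|+m_u(|\rho|)$ on $\C$, and
\[
u\le h_r\le u+Cr\big(1+\log(|\rho|/r)\big)\qquad\text{for }|\rho|\ge4r .
\]
The last bound is increasing in $r$ and upper semicontinuous in $\rho$. Hence
the upper semicontinuous regularization $v_j$ of $\sup_{0<r\le8/j}h_r$ has all
the stated properties.
\end{proof}

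With these functions, define the subharmonic weights and the numbers
\[
w_j(\rho)=2^j\sup_{|z-\rho|\le2^{-j}}v_j(z)+\frac{2^j}j\,b(\rho),\qquad
\lambda_j=2^j\Big(L+\frac1j\Big).
\]
The weights take finite values, and
\begin{equation}\label{wj}
w_j(\rho)=\lambda_j|\rho|+L\ \text{ for }|\rho|\le\frac1{2j},\qquad
\lim_{j\to\infty}2^{-j}w_j(\rho)=u(\rho)\ \text{ for all }\rho .
\end{equation}
For the limit, note that $\limsup_j2^{-j}w_j\le v_i$ for each $i$, by
monotonicity and upper semicontinuity.

Let $\cE_j$ be the class of entire functions $F:\C\to\cL(H_1,H_2)$, with
arbitrary $H_1,H_2$, that have the two following properties:
\begin{enumerate}
\item[(i)] $\|F(\rho)\|\le2e^{w_j(\rho)}$ on $\C$;
\item[(ii)] $F-G=O(\rho^{\,j^4})$ at $0$, for some chain $G$ of length at most
$\lambda_j$.
\end{enumerate}
Property (ii) implies $\|F(0)\|\le1$.

\begin{lemma}\label{split}
There is $j_0\ge8$ such that, for $j>j_0$, every $F\in\cE_j$ is a product
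$F_1F_2$ with $F_1,F_2\in\cE_{j-1}$.
\end{lemma}

\begin{proof}
Throughout the proof $j$ is large. We put
\[
\lambda=\lambda_j,\quad
\eta=\lambda_{j-1}-\frac\lambda2=\frac{2^{j-1}}{j(j-1)},\quad n=j^4,\quad
R=\frac n{10\lambda},\quad\delta=2^{-j-1}.
\]
Constants $C$ depend only on $L$. The letter $\eps$ stands for a positive
quantity, depending only on $j$ and $L$, that is $O(2^{-Nj})$ for every $N$. It
may change from line to line. Such quantities are stable under square roots and
under multiplication by powers of $2^j$. Since $\eta R\ge j^2/(20L+20)$, the
number $e^{-c\eta R}$ is of this kind for every fixed $c>0$.

The functions $\psi_k(\rho)=\frac12\sup_{|z-\rho|\le k\delta}w_j(z)$, $k=1,2$,
are subharmonic and satisfy
\begin{gather}
\tfrac12w_j\le\psi_1\le\psi_2\le w_{j-1}-\eta b+1\qquad\text{on }\C,
\label{psi1}\\
\tfrac12\lambda|\rho|\le\psi_1\le\psi_2\le\tfrac12\lambda|\rho|+C\qquad
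\text{for }|\rho|\le1/(4j).\label{psi2}
\end{gather}
Note that $4\delta\le R$ and $20R\le1/(4j)$.

Let $G$ be the chain associated with $F$. On the circle $|\rho|=10R$ we have
$\|F-G\|\le3e^{L+n}$. By the Schwarz lemma,
\begin{equation}\label{FG}
\|F-G\|\le3e^L(e/10)^n\le\eps\qquad\text{for }|\rho|\le R .
\end{equation}
Write $G=G_1G_2$ with chains of length at most $\lambda/2$. Let $\chi$ be a
smooth function with $0\le\chi\le1$, equal to $1$ for $|\rho|\le R/2$, equal to
$0$ for $|\rho|\ge R$, and such that $|\bar\partial\chi|\le C/R$.

\smallskip
\emph{Step 1: correcting the cut-off chains.} For unit vectors $x,y$, we apply
(H) with
\[
g=\bar\partial\chi\,\langle G_ix,y\rangle,\qquad
\varphi=w_j+\eta b/4+8\log|\rho| .
\]
By \eqref{wj}, $\int|g|^2e^{-\varphi}\le CR^{-8}e^{-\eta R/8}\le\eps$. The
solution $h$ is holomorphic near $0$, and the term $8\log|\rho|$ forces
$h=O(\rho^4)$. On the disc $D$ of center $\rho$ and radius $\delta$, the
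Cauchy--Pompeiu formula gives
\[
|h(\rho)|\le C\delta^{-1}\|h\|_{L^2(D)}+C\delta\sup_D|g| .
\]
The first term is at most $\eps\exp(\psi_1+\eta b/8+6b)$. The second vanishes
unless $R/4\le|\rho|\le2R$, and there it is at most
$Ce^{\psi_1}\le\eps\exp(\psi_1+\eta b/7)$.

The entire function $\chi\langle G_ix,y\rangle-h$ is sesquilinear in $(x,y)$.
It therefore defines an entire operator function $P_i$, with
\begin{equation}\label{P}
P_i-G_i=O(\rho^4),\qquad\|P_i-\chi G_i\|\le\eps\,e^{\psi_1+\eta b/7}.
\end{equation}

\emph{Step 2: factoring the remainder.} Let $E=F-P_1P_2$, so that
$E=O(\rho^4)$. We have $\|\chi G_i\|\le e^{\psi_1}$ by \eqref{psi2}. Thus
\eqref{P} gives
\[
\|P_1P_2-\chi^2G\|\le\eps\,e^{2\psi_1+2\eta b/7}.
\]
The same bound holds for $F-\chi^2G$. For $|\rho|\le R/2$ this follows from
\eqref{FG}. For $|\rho|\ge R/2$ it follows from
$\|F-\chi^2G\|\le3e^{2\psi_1}$ and $b\ge R/2$. So the bound holds for $E$. It
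then holds for $E_0=E/\rho^4$ as well: divide directly for $|\rho|\ge\delta$,
and use the maximum principle and \eqref{psi2} for $|\rho|\le\delta$.

Now let $\varphi=\psi_1+\eta b/7+b$ and $\cA=\cA(\varphi+2b)$. Since $e^{-4b}$
is integrable, $x\mapsto E_0(\cdot)x$ is an operator from $H_1$ to
$\cA(2\varphi)\otimes H_2$ of norm at most $\eps$. Composing it with
$\mathcal J\otimes I$ from \eqref{diag}, we get
$\Theta:H_1\to\cA\otimes\cA\otimes H_2$ such that
$E_0(\rho)=(e_\rho\otimes e_\rho\otimes I)\Theta$ and $\|\Theta\|\le\eps_1$,
where $\eps_1$ is one of our quantities $\eps$. Put
\[
Q_1(\rho)=\eps_1^{1/2}\rho^2\,(e_\rho\otimes I),\qquad
Q_2(\rho)=\eps_1^{-1/2}\rho^2\,(I\otimes e_\rho\otimes I)\Theta .
\]
Then $E=Q_1Q_2$ and $Q_i=O(\rho^2)$. By \eqref{up},
$\|Q_i\|\le\eps\,e^{\psi_2+\eta b/6}$.

\smallskip
\emph{Step 3: the two factors.} Set
\[
F_1=(P_1\ \ Q_1),\quad F_2=\binom{P_2}{Q_2},\qquad
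\hat G_1=(G_1\ \ 0),\quad\hat G_2=\binom{G_2}0 .
\]
Then $F=F_1F_2$, and
\begin{equation}\label{Fi}
\|F_i-\chi\hat G_i\|\le\eps\,e^{\psi_2+\eta b/6}.
\end{equation}
We have $\|\chi\hat G_i\|\le e^{w_{j-1}}$ by \eqref{wj}. Together with
\eqref{psi1} and \eqref{Fi}, this gives property (i) at level $j-1$.

To prove (ii), let $\mu=\lambda/2+\eta/6$ and write
$F_i-\hat G_i=\sum_{k\ge2}Z_k\rho^k$. We have
$\|(1-\chi)\hat G_i\|\le e^{-\eta R/12}e^{\mu|\rho|}$. By \eqref{psi2} and
\eqref{Fi}, it follows that
\[
\|F_i-\hat G_i\|\le\eps\,e^{\mu|\rho|}\qquad\text{for }|\rho|\le1/(4j).
\]
For $k\le n$, Cauchy's estimate on the circle of radius $k/\mu\le20R$ gives
$\|Z_k\|\le\eps(e\mu/k)^k$. Since $k!\,(e/k)^k\le ek$, we obtain
\[
\sum_{k=2}^n(k-2)!\,\mu^{2-k}\|Z_k\|\le\eps\,e\,n^2\mu^2\le1 .
\]
By Lemma \ref{side}(b), $\hat G_i+\sum_{k=2}^nZ_k\rho^k$ is a chain of length
at most $\mu+2\le\lambda_{j-1}$. It differs from $F_i$ by $O(\rho^{n+1})$,
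which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
The hypothesis implies $u(0)\le0$. Suppose first that $u(0)=0$. Let $e_\rho$ be
the evaluation functional on $\cA(2^ju+2b)$, and put
\[
F^{(j)}(\rho)=2^{-j}\rho^{\,j^4}e_\rho .
\]
By \eqref{up} with $\delta=2^{-j}$, this function belongs to $\cE_j$ for large
$j$, its chain being $0$. We increase $j_0$ so that this holds for all
$j\ge j_0$. By \eqref{low},
\begin{equation}\label{top}
\liminf_{j\to\infty}2^{-j}\log\|F^{(j)}(\rho)\|\ge u(\rho)\qquad(\rho\ne0).
\end{equation}
Repeated use of Lemma \ref{split} gives
\[
F^{(j)}=F_{j,N_j}\cdots F_{j,1},\qquad N_j=2^{j-j_0},\qquad
F_{j,k}(\rho):H_{j,k-1}\to H_{j,k}.
\]
Moreover, for $j_0\le i\le j$, if the factors are grouped into consecutive
blocks of $N_i$ terms, then the product of each block lies in $\cE_i$.

Let $H$ be the orthogonal sum of all the spaces $H_{j,k}$. Let $W(\rho)$ act as
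$F_{j,k}(\rho)$ on $H_{j,k-1}$ and as $0$ on $H_{j,N_j}$. Then $W$ is entire,
$\|W(0)\|\le1$ and $\|W\|\le2e^{w_{j_0}}$. The last inequality gives the growth
estimate of the theorem.

Fix $\rho$ and $i$. A product of $m$ consecutive factors consists of full
blocks of $N_i$ terms and at most $2N_i$ other factors. Hence
\[
\|W(\rho)^m\|\le C_{i,\rho}\big(2e^{w_i(\rho)}\big)^{m/N_i}.
\]
Letting $m\to\infty$, then $i\to\infty$, and using \eqref{wj}, we get
$\log\spr W(\rho)\le2^{j_0}u(\rho)$. On the other hand,
$\|W(\rho)^{N_j}\|\ge\|F^{(j)}(\rho)\|$, so \eqref{top} gives the opposite
inequality for $\rho\ne0$. Both sides are subharmonic, and therefore they also
agree at $0$. This proves the result with $\tau=2^{j_0}$.

Now let $u(0)<0$. If $u\equiv-\infty$, take $W=0$. Otherwise choose $\rho_1$
with $u(\rho_1)>-\infty$. For large $a$, the function $u(\rho)-a|\rho-\rho_1|$
attains its maximum over $|\rho-\rho_1|\le1$ at an interior point $\rho_0$.
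Then $u(\rho_0)$ is finite, and $u(\rho)\le u(\rho_0)+a|\rho-\rho_0|$ near
$\rho_0$. The first case, applied to $u(\rho_0+\cdot)-u(\rho_0)$, provides
$\tau$ and a function $W_1$. Put $W(\rho)=e^{\tau u(\rho_0)}W_1(\rho-\rho_0)$.
This function has the required spectral radius and growth, and $\spr W(0)<1$.
Thus $W(0)$ is a contraction for Rota's equivalent Hilbert norm
$(\sum_{k\ge0}\|W(0)^kh\|^2)^{1/2}$ \cite{Rota}.
\end{proof}

\subsection{A transport realization}

We can now prove the converse of Theorem \ref{nec}.

\begin{theorem}\label{suf}
Let $1\le p<\infty$ and $u\in\cS_p$. There is a $p$-admissible pair $(A,B)$ on
a separable Hilbert space such that $\omega(\rho)=u(\rho)$ for every
$\rho\in\C$. If $p=1$, then $B$ can be taken bounded.
\end{theorem}

\begin{proof}
Let $W$ and $\tau$ be given by Theorem \ref{spec}. Multiplying $A$ and $B$ by a
positive constant multiplies $\omega$ by the same constant. It is therefore
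enough to obtain $\omega=\frac13\log\spr W$.

\smallskip
\emph{Step 1: separating the terms of order $0$ and $1$.} On $K=H\oplus H$,
define the isometries
\[
V_1h=\big(W(0)h,(I-W(0)^*W(0))^{1/2}h\big),\qquad V_2h=(h,0),
\]
and put $C_0=V_2W'(0)V_1^*$. Then
\[
W(\rho)=V_2^*e^{\rho C_0}V_1+\rho^2Y(\rho)
\]
with an entire function $Y(\rho)=\sum_kY_k\rho^k$. For $|\rho|\ge1$ we have
$\log\|Y(\rho)\|\le m(|\rho|)$, where $m(R)=C(1+R+m_u(R+C))$. This function
satisfies $(G_p)$.

Take $(R_j)$ from Lemma \ref{dyad}, and complete it by $R_j=1$ for the first
indices $j\ge0$. Put $a_j=2^{j/p}/R_j$, so that $a\in\ell^\gamma$. Put also
$r_k=R_j$ for $2^j\le k<2^{j+1}$. Cauchy's estimate gives
\begin{equation}\label{Yk}
\|Y_k\|\le Ce^kr_k^{-k}\le\frac{Ce^k}{r_1\cdots r_k}.
\end{equation}

\emph{Step 2: a system that produces $Y$.} On $K'=\ell^2(\mathbb N_0;H)$ let
\[
(A_1x)_k=-kx_k,\qquad(B_1x)_0=0,\qquad(B_1x)_k=\beta_kx_{k-1},\qquad
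\beta_k=\frac{\Lambda k}{r_k},
\]
where $\Lambda=2e^2/(1-e^{-1})$. For $2^j\le k<2^{j+1}$ we have
$\beta_k\le2\Lambda a_j2^{j/q}$. Hence $e^{tA_1}B_1$ extends to a bounded
operator of norm at most $Ct^{-1/q}$. If $p=1$, then $B_1$ itself is bounded.
Since $1/q<1$, the operator
$(I-A_1)^{-1}B_1=\int_0^\infty e^{-t}e^{tA_1}B_1\,dt$ is bounded. So $B_1$
extends to an element of $\cL(K',K'_{-1})$.

Let $f$ be a bounded measurable $K'$-valued function on $(0,1)$. Let $f_j(t)$
be the norm of the part of $f(t)$ with indices $2^j-1\le k<2^{j+1}-1$. By
orthogonality and H\"older's inequality,
\begin{equation}\label{adm}
\Big\|\int_0^1e^{tA_1}B_1f(t)\,dt\Big\|^2
\le C\sum_j\Big(a_j2^{j/q}\int_0^1e^{-2^jt}f_j(t)\,dt\Big)^2
\le C\sum_ja_j^2\|f_j\|_{L^p}^2\le C\|a\|_{\ell^\gamma}^2\|f\|_{L^p}^2 .
\end{equation}
For $p\le2$, the last step is Minkowski's inequality. For $p>2$, it is
H\"older's inequality with $\frac12=\frac1\gamma+\frac1p$, together with
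$\sum_jf_j(t)^p\le\|f(t)\|^p$. By density, $(A_1,B_1)$ is a $p$-admissible
pair.

Let $U_\rho(t)$ be the semigroup associated with $A_1+\rho B_1$, and let
$\cI h=(h,0,0,\dots)$. Solving the equations
$\dot x_k=-kx_k+\rho\beta_kx_{k-1}$ one after the other, we find
\[
(U_\rho(t)\cI h)_k=\rho^k\beta_1\cdots\beta_k\,\frac{(1-e^{-t})^k}{k!}\,h .
\]
Thus $(e^{A_1}U_\rho(1)\cI h)_k=c_k\rho^kh$, with
$c_k=(2e)^k/(r_1\cdots r_k)$. By \eqref{Yk}, the operator
$\cO x=\sum_kc_k^{-1}Y_kx_k$ is bounded, and
$Y(\rho)=\cO e^{A_1}U_\rho(1)\cI$. With the notation of Lemma \ref{side}(a),
we conclude that
\begin{equation}\label{W3}
W(\rho)=\hat V_2^*e^{\rho D_2}\big(e^{\rho C_0}\oplus
e^{A_1}U_\rho(1)\big)e^{\rho D_1}\hat V_1 .
\end{equation}

\emph{Step 3: the transport equation.} On $\mathcal K=(K\oplus K')^3$ put
\begin{gather*}
A_0=0\oplus(0\oplus A_1)\oplus0,\qquad
B_0=-\big(D_1\oplus(C_0\oplus B_1)\oplus D_2\big),\\
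J_0(z_1,z_2,z_3)=(\hat V_1\hat V_2^*z_3,\,z_1,\,z_2),\qquad J=J_0e^{A_0}.
\end{gather*}
The operator $J$ is a contraction. Let $\mathcal U_\rho(t)$ be the semigroup
associated with $A_0-\rho B_0$. The operator $(J\mathcal U_\rho(1))^3$ is block
diagonal, and its blocks are the cyclic permutations of one product. By
\eqref{W3} and the identity $\spr(PQ)=\spr(QP)$,
\begin{equation}\label{cube}
\spr\big(J\mathcal U_\rho(1)\big)^3=\spr W(\rho).
\end{equation}

On $X=L^2(0,1;\mathcal K)$ we consider
\[
\partial_tx+\partial_\zeta x=A_0x-\rho B_0x,\qquad x(0,t)=Jx(1,t).
\]
For $0\le t\le1$, integration along characteristics leads to
\begin{equation}\label{char}
(\tilde T_\rho(t)x)(\zeta)=
\begin{cases}
\mathcal U_\rho(t)\,x(\zeta-t),&\zeta>t,\\
\mathcal U_\rho(\zeta)\,J\,\mathcal U_\rho(t-\zeta)\,x(1+\zeta-t),&\zeta<t.
\end{cases}
\end{equation}
This family is strongly continuous. For $\rho=0$ it extends to a contraction
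semigroup $S(t)$, whose generator we call $A$. Let $B_0$ act pointwise on
$L^2(0,1;D(B_0))$. For $0<t\le1$,
\[
(S(t)B_0x)(\zeta)=
\begin{cases}
e^{tA_0}B_0\,x(\zeta-t),&\zeta>t,\\
e^{\zeta A_0}J_0\,e^{(1+t-\zeta)A_0}B_0\,x(1+\zeta-t),&\zeta<t.
\end{cases}
\]
The second line is bounded uniformly in $t$, because $1+t-\zeta\ge1$. So is the
first line, except for its component $e^{tA_1}B_1$. Hence $S(t)B_0$ extends to
an operator $N(t)$ with $\|N(t)\|\le Ct^{-1/q}$. As in Step 2, $B_0$ extends to
an operator $B\in\cL(X,X_{-1})$, and $S_{-1}(t)B=N(t)$.

The proof of \eqref{adm} remains valid when $H$ is replaced by $L^2(0,1;H)$ and
a translation in $\zeta$ is inserted in the integrand. Indeed, this translation
is a contraction that preserves each coordinate $k$. Therefore $(A,B)$ is a
$p$-admissible pair, and $B$ is bounded if $p=1$.

\smallskip
\emph{Step 4: the growth bound.} We check that $\tilde T_\rho(\cdot)x$ solves
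\eqref{vcf}. At a point $\zeta>t$, this is the variation of constants formula
for $\mathcal U_\rho$. At a point $\zeta<t$, put $s_0=t-\zeta$ and
$z=x(1-s_0)$, and split the integral at $s_0$. The same formula shows that
$-\rho\int_0^tN(t-s)\tilde T_\rho(s)x\,ds$ takes at $\zeta$ the value
\[
e^{\zeta A_0}J\big(\mathcal U_\rho(s_0)-e^{s_0A_0}\big)z
+\big(\mathcal U_\rho(\zeta)-e^{\zeta A_0}\big)J\,\mathcal U_\rho(s_0)z ,
\]
which is $(\tilde T_\rho(t)x-S(t)x)(\zeta)$. By uniqueness,
$T_\rho=\tilde T_\rho$ on $[0,1]$.

It follows that $T_\rho(n)$ is the operator of multiplication by
\[
\mathcal U_\rho(\zeta)\,\big(J\mathcal U_\rho(1)\big)^{n-1}J\,
\mathcal U_\rho(1-\zeta).
\]
Multiplying this by $J\mathcal U_\rho(1-\zeta)$ on the left and by
$\mathcal U_\rho(\zeta)$ on the right gives $(J\mathcal U_\rho(1))^{n+1}$.
Hence
\[
C_\rho^{-1}\big\|(J\mathcal U_\rho(1))^{n+1}\big\|\le\|T_\rho(n)\|\le
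C_\rho\big\|(J\mathcal U_\rho(1))^{n-1}\big\| .
\]
By \eqref{cube}, $\omega(\rho)=\frac13\log\spr W(\rho)$, as required.
\end{proof}

\begin{remark}
The function $|\rho|^p$ belongs to $\cS_p$ if and only if $p\le2$. Thus the
bound $\omega(\rho)\le C|\rho|^p$ at large gains, which follows at once from
\eqref{neu}, has the optimal order exactly when $p\le2$.
\end{remark}

\section{Examples}

The first example illustrates the necessary condition. The others use both
theorems to answer questions in which the gain is real.

\begin{example}[A fractional diffusion equation]
On $L^2(0,1)$, let $A$ be the Dirichlet Laplacian and let $B=(-A)^s$, with
$0<s<1$. The case $s=\frac12$ is considered in \cite{EO}. With
$\alpha_k=\pi^2k^2$, we have
\[
\omega(\rho)=\sup_{k\ge1}\,(-\alpha_k-\alpha_k^s\re\rho).
\]
So $m_\omega(R)$ is of exact order $R^{1/(1-s)}$ at infinity. By Theorem
\ref{nec}, $p$-admissibility requires $p\ge1/(1-s)$, and the inequality has to
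be strict when $s>\frac12$.
\end{example}

\begin{example}[Large gains]
\emph{Let $\sigma:[1,\infty)\to(0,\infty)$ be nondecreasing. There is a
$p$-admissible pair such that $S(t)$ is not exponentially stable and
$\omega(\rho)\le-\sigma(\rho)$ for all $\rho\ge1$ if and only if $\sigma$
satisfies $(G_p)$.}

Suppose that such a pair exists, so that $\omega(0)=0$. In the disc
$|\rho|<2R$ slit along $[R,2R)$, the harmonic measure of the slit at $0$ is a
number $\theta\in(0,1)$ that does not depend on $R$. Therefore
\[
0=\omega(0)\le-\theta\sigma(R)+(1-\theta)\,m_\omega(2R),
\]
and $\sigma$ satisfies $(G_p)$ by Theorem \ref{nec}.

Conversely, assume $(G_p)$. If $p=1$, take $A=0$ and $B=CI$ with $C$ large. If
$p>1$, fix an integer $N>p$ and put
\[
\phi(\rho)=\log\Big|e^{-\rho}\sum_{k<N}\frac{\rho^k}{k!}\Big| ,\qquad
u(\rho)=\frac1{|\phi(1)|}\sum_{n\ge0}\sigma(2^{n+1})\,\phi(2^{-n}\rho).
\]
The function $\phi$ vanishes at $0$ and is strictly decreasing on $[0,\infty)$.
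It also satisfies $\phi\le C\min(|\rho|^N,|\rho|)$ on $\C$. Hence $u$ is
subharmonic, $u(0)=0$, $m_u(R)=O(R^N)$ near $0$, and $u\le-\sigma$ on
$[1,\infty)$. Moreover, with $c=\min(N-p,p-1)>0$,
\[
2^{-kp}m_u(2^k)\le C\sum_{n\ge0}2^{-c|k-n|}\,2^{-np}\sigma(2^{n+1}).
\]
Convolution with $(2^{-c|k|})$ preserves $\ell^a$ for every $0<a\le\infty$.
Thus $u\in\cS_p$, and Theorem \ref{suf} provides the pair.

In particular, the decay rate $\rho^p$ can be guaranteed if and only if
$p\le2$. For $p>2$, a rate of order $\rho^p(\log\rho)^{-s}$ at infinity can be
guaranteed if and only if $s>(p-2)/2$.
\end{example}

\begin{example}[Small gains of both signs]
\emph{Let $\sigma:(0,1]\to(0,\infty)$ be nondecreasing. There is a
$p$-admissible pair such that $S(t)$ is not exponentially stable and
$\omega(\pm\rho)\le-\sigma(\rho)$ for $0<\rho\le1$ if and only if
$\int_0^1\sigma(\rho)\rho^{-2}d\rho<\infty$. In that case $B$ can be taken
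bounded.}

Suppose that the pair exists. Let $P$ be the Poisson integral, in the upper
half-plane, of $\sigma(|x|)\mathbf 1_{\{0<|x|<1\}}$. The function $\omega+P$ is
subharmonic and bounded above in the upper half of the unit disc. Its upper
limit is nonpositive at all but countably many points of the diameter.
Comparison with the harmonic measure of the half-circle gives
$\omega+P\le C\im\rho$ for $|\rho|\le\frac12$. For $|\rho|=y<\frac12$ we also
have
\[
P(\rho)\ge\frac{\im\rho}{4\pi}\int_y^1\frac{\sigma(x)}{x^2}\,dx .
\]
The same estimates hold, after reflection, in the lower half-disc. The mean of
$\omega$ on the circle $|\rho|=y$ is at least $\omega(0)=0$. Hence
$\int_y^1\sigma(x)x^{-2}dx\le4\pi C$ for all small $y$.

Conversely, if the integral converges, then $\sum_n2^n\sigma(2^{-n})<\infty$.
Following Ingham \cite{Ing}, put
\[
u(\rho)=C\sum_{n\ge0}\sigma(2^{-n})\log\Big|\frac{\sin2^n\rho}{2^n\rho}\Big| .
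\]
Then $u(0)=0$ and $u\le C'|\im\rho|$, so $u\in\cS_1$. For large $C$ we have
$u(\pm\rho)\le-\sigma(\rho)$ on $(0,1]$, and Theorem \ref{suf} applies.

Thus $B$ and $-B$ can both stabilize at a rate of order $\rho/\log^2(1/\rho)$.
They can never both do so at a rate of order $\rho/\log(1/\rho)$, let alone at
a linear rate.
\end{example}

\begin{example}[Conservative systems]
\emph{A function $f$ on $(0,\infty)$ is the growth bound at positive gains of a
system \eqref{S} with $A$ skew-adjoint and $B$ bounded if and only if it is the
restriction of a function of $\cS_1$ and $f(\rho)\ge-c\rho$ for some $c\ge0$.}

The conditions are necessary by Theorem \ref{nec} and the estimate
$\|T_\rho(-t)\|\le e^{\rho\|B\|t}$. Conversely, Theorem \ref{suf} realizes $f$
by a contraction semigroup on a space $X$ and a bounded operator $B$. Let
$U(t)$ be a unitary dilation of this semigroup \cite{NF}. By Sarason's lemma
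\cite{Sar}, it acts on a space $X_+\oplus X\oplus X_-$ in which $X_+$ and
$X_+\oplus X$ are invariant for $t\ge0$. Perturb it by $cI\oplus B\oplus cI$.
The Dyson series shows that the perturbed group at time $1$ is block
triangular. Its middle diagonal entry is $T_\rho(1)$, and the other two have
norm at most $e^{-c\rho}\le e^{f(\rho)}$. Its spectral radius is therefore
$e^{f(\rho)}$.

For instance, let $(z_k)$ be dense in $[1,2]$ and put
\[
v(\rho)=\sum_k\epsilon_k\log|1-\rho/z_k|,\qquad u=\max(v,-\re\rho).
\]
Here the numbers $\epsilon_k>0$ have a sum so small that
$\int_1^2|v|<\frac12$. Then $u\in\cS_1$ and $u(z_k)=-z_k$, while $u>-1$ on a
subset of $[1,2]$ of measure greater than $\frac12$. So $u$ is discontinuous at
every point of this subset. Realize $u$ by a conservative system, and add to
$B$ a large positive multiple of the identity. This changes $\omega$ by a
linear function. The new system satisfies \eqref{obs} and is exponentially
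stable for every $\rho>0$, yet its decay rate is discontinuous on a set of
gains of positive measure.
\end{example}

\section{Conclusion}

The growth bounds of $p$-admissible Desch--Schappacher perturbations of
contraction semigroups on Hilbert spaces are exactly the functions of $\cS_p$.
The exponent $p$ has no effect on the constraint at small gains. At large gains
it fixes the possible growth, through an order condition for $p\le2$ and an
integral condition for $p>2$. This yields the exact limits on nondecreasing
decay rates given in Section III. The systems that we construct are transport
equations with values in an infinite-dimensional space. We have not determined
which functions occur in narrower classes, such as scalar partial differential
equations, or skew-adjoint $A$ with unbounded $B$.

\end{document}
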